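# Online DeePO for Linear Quadratic Tracking: Worst-Case Noise Amplification Is Logarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Data-EnablEd Policy Optimization (DeePO) learns a linear quadratic tracker by taking one gradient step per sample, scaled by a data-dependent matrix. The available guarantee needs a signal-to-noise ratio (SNR) proportional to the condition number $\kappa$ of this matrix and leaves a bias of order $\kappa/\mathrm{SNR}$. We improve both for the same algorithm. We assume a stabilizing initial gain, persistent excitation at a slowly varying level, and step sizes of the largest admissible order. Then an SNR of order $1+\log\kappa$ suffices, the bias is at most of order $(1+\log\kappa)^2/\mathrm{SNR}^2$, and it settles at order $1/\mathrm{SNR}^2$ independently of $\kappa$. The logarithm is tight in the worst case: on one fixed controllable plant, designed probing and noise sequences drive the algorithm from the optimal policy to a gap of order $\min\{1,(\log\kappa/\mathrm{SNR})^2\}$. For Gaussian noise and persistently exciting data with bounded covariance, a lower bound on the initial data length replaces the SNR condition, and the gap is $O(\log^2t/t)$ with high probability.

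*Key words:* Linear systems, direct data-driven control, linear quadratic tracking, policy optimization, signal-to-noise ratio.

## 1 Introduction

Adaptive solutions of the Linear Quadratic Regulator (LQR) and Linear Quadratic Tracking (LQT) problems improve a policy along a single noisy trajectory. Indirect methods do so through an estimated model, while direct methods express the policy in terms of the data. For both, a basic question is how much noise the learning loop tolerates.

For indirect methods, much is known. The certainty-equivalence gain has an optimality gap that is quadratic in a small model error (Mania et al. 2019). Schemes that take one gradient-type step per sample converge linearly up to a bias of first order in the inverse SNR, once the SNR exceeds a constant (Zhao, Chiuso & Dörfler 2025, Bhole et al. 2026). Related combinations of recursive identification and policy gradients are analyzed by Sforni et al. (2026) and Song et al. (2026).

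Direct methods build on the data-based parameterization of De Persis & Tesi (2020). The DeePO method of Zhao, Dörfler, Chiuso & You (2025) made this approach recursive for the LQR, and Kang & You (2026) extended it to LQT. A DeePO step is a model-based gradient step multiplied by a data-dependent matrix $M_t$. The main theorem of Kang & You (2026), which is the closest result to ours, requires the SNR to exceed a multiple of the condition number $\kappa$ of $M_t$. This is restrictive in tracking, where the a priori bound on $\kappa$ grows as the fourth power of the reference amplitude.

This paper determines the worst-case effect of $\kappa$ on the unmodified algorithm. We assume a stabilizing initial gain, a slowly varying level of persistent excitation, and step sizes of order $1/\|M_t\|$. We show that an SNR of order $1+\log\kappa$ suffices and that the asymptotic bias is $O(\mathrm{SNR}^{-2})$, uniformly in $\kappa$. The reason is that the least-squares model travels a distance $O(1/\mathrm{SNR})$ each time the data length doubles, however ill-conditioned the data are. Only $O(1+\log\kappa)$ doublings occur before the gradient steps contract faster than the model moves. For Gaussian noise and bounded data covariance, a martingale version of this argument gives a vanishing gap, provided the initial data are long enough.

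We then construct trajectories of a fixed plant with three states and three inputs on which the displacements from successive doublings add up. Hence the logarithm cannot be removed. The quadratic dependence on the noise level is expected from Mania et al. (2019). Our contribution is the logarithmic dependence on $\kappa$ and the matching lower bound.

Section 2 states the problem and the existing guarantee. Section 3 gives the upper bounds, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

This section recalls the cost and the algorithm of Kang & You (2026). We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\cdot|$ for the Frobenius norm, and $\underline\sigma$ for the smallest singular value.

### 2.1 The reference-decoupled LQT problem

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
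with reference $z_t$ and stage cost $(x_t-z_t)^\top Q(x_t-z_t)+u_t^\top Ru_t$, where $Q,R\succ0$. A policy $\theta=[K,L]$ applies $u=Kx+Lz$ for a constant reference $z$. Summing its average costs over $n$ orthonormal references, with unit noise covariance, gives
$$
\begin{aligned}
C(\theta)&=nJ(K)+F(\theta),\qquad J(K)=\operatorname{tr}P_K,\\
F(\theta)&=|Q^{1/2}(Z-I)|^2+|R^{1/2}(KZ+L)|^2 .
\end{aligned}\tag{1}
$$
Here $A_K=A+BK$ is Schur stable, $P_K=Q+K^\top RK+A_K^\top P_KA_K$, and $Z=(I-A_K)^{-1}BL$. The minimizer $\theta^*$, of cost $C^*$, determines the optimal tracking gains for time-varying references as well.

Let $\Theta_*=[B,A]$. For any model $\Theta$ of the same size, $C_\Theta$ denotes (1) evaluated on that model, and $C^*_\Theta$ denotes its minimum.

### 2.2 Online DeePO and its existing guarantee

Define
$$d_t=\begin{bmatrix}u_t\\x_t\end{bmatrix},\qquad S_t=\sum_{i=0}^{t-1}d_id_i^\top,\qquad \Lambda_t=\frac{S_t}{t}=\begin{bmatrix}\overline U_t\\ \overline X_t\end{bmatrix},\qquad \Theta_t=\sum_{i=0}^{t-1}x_{i+1}d_i^\top S_t^{-1}.$$
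The algorithm starts from $t_0$ samples and a policy $\theta_{t_0}$. At each later time it writes the current policy as $\overline U_t\xi$ with $\overline X_t\xi=[I,0]$, and takes one projected gradient step in $\xi$. On this affine set the data-based cost equals $C_{\Theta_t}(\overline U_t\xi)$. The chain rule therefore gives (Kang & You 2026, Lemma 7)
$$\theta_t=\theta_{t-1}-\eta_tM_t\nabla C_{\Theta_t}(\theta_{t-1}),\qquad M_t=\overline U_t\Pi_t\overline U_t^\top,\tag{2}$$
where $\eta_t>0$ and $\Pi_t$ is the orthogonal projector onto $\ker\overline X_t$. The step is *well defined* if $K_{t-1}$ stabilizes $\Theta_t$. Since $y^\top M_ty=\min_{y'}\|\Lambda_t[y;y']\|^2$, we have
$$\underline\sigma(\Lambda_t)^2I\preceq M_t\preceq\|\Lambda_t\|^2I.\tag{3}$$

With $\widehat A_t=\Theta_t[K_t;I]$ and a probing signal $e_t$, the applied input is
$$u_t=K_tx_t+L_tQ^{-1}(I-\widehat A_t)^\top v_t+e_t,\qquad v_t=\sum_{j\ge0}(\widehat A_t^\top)^jQz_{t+j}.\tag{4}$$
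We use the following assumptions for $t\ge t_0$.

**Assumption 1.** The noise satisfies $\|\sum_{i<t}w_iw_i^\top\|\le t\delta_t^2$.

**Assumption 2.** The data satisfy $\underline\sigma(\Lambda_t)\ge\gamma_t^2>0$, where $\gamma_t\le2\gamma_s$ whenever $t_0\le s\le t\le2s$.

**Assumption 3.** The gain $K_{t_0}$ stabilizes $(A,B)$.

The only addition to the assumptions of Kang & You (2026) is the growth condition on $\gamma_t$. Every constant or nonincreasing choice of $\gamma_t$ satisfies it.

Put $\mathrm{SNR}_t=\gamma_t/\delta_t$, $\kappa_t=\|M_t\|/\underline\sigma(M_t)$ and $g_0=C(\theta_{t_0})-C^*$. For a constant $\mu$, let
$$\pi_{s,t}=\prod_{i=s+1}^t\Big(1-\frac{\eta_i\underline\sigma(M_i)}{2\mu}\Big)^{1/2}.$$
Throughout, $\mu$, $\nu_j$ and $c$ are positive constants that depend only on $(A,B,Q,R,\theta_{t_0})$. The value of $c$ may change between occurrences.

Theorem 3 of Kang & You (2026) states that if $\eta_t\|M_t\|\le1/c$ and $\mathrm{SNR}_t\ge c\kappa_t$ for all $t$, then
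$$C(\theta_t)-C^*\le\pi_{t_0,t}^2\,g_0+c\sum_{i=t_0+1}^t\frac{\pi_{i,t}^2}{\mathrm{SNR}_i}.\tag{5}$$
For constant $\mathrm{SNR}_t$, $\kappa_t=\kappa$ and the largest admissible step, the sum tends to a quantity of order $\kappa/\mathrm{SNR}$. Our goal is to find the true dependence on $\kappa$ of both the hypothesis and the bias.

## 3 Convergence of Online DeePO for LQT

We first give two lemmas, then the worst-case guarantee, and finally the guarantee for Gaussian noise.

### 3.1 Cost Landscape and Motion of the Estimate

The proof of (5) compares each step with an exact gradient step, which introduces an error at every sample. We instead follow the data-based cost, as Zhao, Dörfler, Chiuso & You (2025) do in their regret analysis, and work with the square root of
$$g(\theta,\Theta)=C_\Theta(\theta)-C^*_\Theta .$$
Fix $r>0$ such that $K_{t_0}$ stabilizes every $\Theta$ with $|\Theta-\Theta_*|\le2r$, and let
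$$\mathcal K=\big\{(\theta,\Theta):\ |\Theta-\Theta_*|\le r,\ K\text{ stabilizes }\Theta,\ \sqrt{g(\theta,\Theta)}\le\sqrt{g_0}+2\big\}.$$

**Lemma 1.** *Under Assumption 3, $\mathcal K$ is compact. There are positive constants $\varrho,\beta,b,\mu$ and $\nu_1\le\min\{\mu,1/\beta,\varrho/\beta\}$ such that the following hold for every $(\theta,\Theta)\in\mathcal K$.*

- *(Regularity) On the ball of radius $\varrho$ about $(\theta,\Theta)$, each gain stabilizes its model, $g$ is smooth, its first two derivatives are bounded by $\beta$, and $|\nabla g|\le2b\sqrt g$. In particular, $\sqrt g$ is $b$-Lipschitz on this ball.*
- *(Gradient domination) $g\le\mu|\nabla_\theta g|^2$.*
- *(Descent) If $M\succ0$ and $0<\eta\|M\|\le\nu_1$, then $\theta^+=\theta-\eta M\nabla_\theta g$ stabilizes $\Theta$ and*
$$g(\theta^+,\Theta)\le\Big(1-\frac{\eta\underline\sigma(M)}{2\mu}\Big)g(\theta,\Theta).$$

Thus $\sqrt{g(\theta_t,\Theta_t)}$ can increase only through the motion of $\Theta_t$. The next lemma bounds this motion without any upper bound on the data.

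**Lemma 2.** *Under Assumptions 1 and 2, for $t_0\le s\le t\le2s$,*
$$|\Theta_t-\Theta_*|\le\frac{\sqrt n}{\mathrm{SNR}_t},\qquad \sum_{i=s}^{t-1}|\Theta_{i+1}-\Theta_i|\le\frac{\sqrt{8n(n+m)}}{\mathrm{SNR}_t}.$$

### 3.2 Convergence Analysis

By Lemma 2, the noise needs to be counted only once per doubling of the data length. Define
$$\mathcal D_t=\big\{\max\{t_0,\lceil t/2^j\rceil\}:j=0,1,\dots\big\},\qquad \mathcal E_t=\sum_{i\in\mathcal D_t}\frac{\pi_{i,t}}{\mathrm{SNR}_i}.$$
The set $\mathcal D_t$ has at most $1+\lceil\log_2(t/t_0)\rceil$ elements. In the next two theorems, $t$ ranges over any finite or infinite interval starting at $t_0$.

**Theorem 1.** *Let Assumptions 1–3 hold. There are $\nu_2,\nu_3$ such that, if $\eta_t\|M_t\|\le\nu_1$ and $\mathcal E_t\le\nu_2$ for all $t$, then (2) is well defined, every $K_t$ stabilizes $(A,B)$, and*
$$\sqrt{C(\theta_t)-C^*}\le\pi_{t_0,t}\sqrt{g_0}+\nu_3\,\mathcal E_t .\tag{6}$$

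Estimating $\mathcal E_t$ gives our main result.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\tau^{-1}I\preceq\eta_tM_t\preceq\nu_1I$ for all $t$. Put $\ell=\log(1+\tau/t_0)$. There are $\nu_4,\nu_5$ such that, if*
$$\mathrm{SNR}_t\ge\mathrm{SNR}\ge\nu_4(1+\ell)\quad\text{for all }t,\tag{7}$$
*then the conclusions of Theorem 1 hold and*
$$C(\theta_t)-C^*\le2e^{-\frac{t-t_0}{2\mu\tau}}g_0+\frac{\nu_5}{\mathrm{SNR}^2}\Big(1+\ell^2e^{-\frac{t-t_0}{4\mu\tau}}\Big).\tag{8}$$

Let $\kappa=\sup_t\|M_t\|/\inf_t\underline\sigma(M_t)$. The constant step $\eta=\nu_1/\sup_t\|M_t\|$ allows $\tau=\kappa/\nu_1$. The normalized step $\eta_t=\nu_1/\|M_t\|$ allows $\tau=\sup_t\kappa_t/\nu_1\le\kappa/\nu_1$. In both cases the required SNR is logarithmic in the condition number, and the asymptotic gap is at most $\nu_5/\mathrm{SNR}^2$. If $t_0\ge\tau$, a constant SNR suffices.

The upper bound on $\|M_t\|$ can be derived from bounds on the external signals.

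**Corollary 1.** *Let Assumptions 1–3 hold with constant $\gamma$ and $\delta$. Let $\Gamma$ bound the norms of $d_0,\dots,d_{t_0-1}$, of $x_{t_0}$, and of all $z_t,e_t,w_t$. There is $\nu_6$ with the following property. Take $\eta_t=\nu_6\Gamma^{-4}$ and $\tau=(\Gamma/\gamma)^4/\nu_6$. If $\mathrm{SNR}=\gamma/\delta$ satisfies (7), then the closed loop (2), (4) satisfies (8) and $\|d_t\|\le c\Gamma$ for all $t$.*

With the same bounds on $M_t$, the hypothesis of (5) becomes $\mathrm{SNR}\ge c(\Gamma/\gamma)^4$. The certified reference amplitude, relative to $\gamma$, thus improves from the fourth root of the SNR to an exponential of it.

**Remark 1.** Theorems 1 and 2 use the growth condition on $\gamma_t$, and (7) becomes demanding for very small steps. The usual inexact-gradient argument covers these cases. Let $(\theta_{t-1},\Theta_*)\in\mathcal K$ and $\sqrt n/\mathrm{SNR}_t\le\varrho$. Let $G$ and $\widehat G$ be the gradients of $C$ and $C_{\Theta_t}$ at $\theta_{t-1}$, so that $|G-\widehat G|\le\beta\sqrt n/\mathrm{SNR}_t$. For $\eta_t\|M_t\|\le\nu_1$, Lemma 1 gives
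$$
\begin{aligned}
C(\theta_t)-C(\theta_{t-1})&\le-\tfrac{\eta_t}2\langle G,M_tG\rangle+\tfrac{\eta_t}2\langle G-\widehat G,M_t(G-\widehat G)\rangle\\
&\le-\frac{\eta_t\underline\sigma(M_t)}{2\mu}\Big(C(\theta_{t-1})-C^*-\frac{n\mu\beta^2\kappa_t}{\mathrm{SNR}_t^2}\Big).
\end{aligned}
$$
Hence $\mathrm{SNR}_t\ge c\sqrt{\kappa_t}$ keeps $(\theta_t,\Theta_*)$ in $\mathcal K$ and yields (5) with $\mathrm{SNR}_i^2$ in place of $\mathrm{SNR}_i$.

### 3.3 Gaussian Noise

For white Gaussian noise of covariance $\sigma_w^2I$, the law of large numbers forces $\liminf\delta_t\ge\sigma_w$ in Assumption 1. At a fixed excitation level, neither (5) nor (8) then gives a vanishing gap. The next theorem does, and it needs no lower bound on $\gamma/\sigma_w$.

**Theorem 3.** *Let $\theta_{t_0}$ be deterministic and satisfy Assumption 3. Let $d_t$ and $\eta_t$ be adapted to a filtration $(\mathcal F_t)$, and let $w_t\sim\mathcal N(0,\sigma_w^2I)$, $\sigma_w>0$, be independent of $\mathcal F_t$. Fix $\Gamma\ge\gamma>0$ and $p\in(0,1)$, and put*
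$$\omega_t=2+\log\frac{t\Gamma}{\gamma p},\qquad \varepsilon_t=\frac{\sigma_w\omega_t}{\gamma\sqrt t}.$$
*Let $\mathcal G$ be the event that $\gamma^2I\preceq\Lambda_t\preceq\Gamma^2I$ and $\eta_t\|M_t\|\le\nu_1$ for all $t\ge t_0$. There are $\nu_7,\nu_8$ such that, if $\varepsilon_{t_0}\le\nu_7$, the following holds on $\mathcal G$ outside an event of probability at most $p$. For all $t\ge t_0$, (2) is well defined, $K_t$ stabilizes $(A,B)$, and*
$$\sqrt{C(\theta_t)-C^*}\le\pi_{t_0,t}\sqrt{g_0}+\nu_8\sum_{i\in\mathcal D_t}\pi_{i,t}\,\varepsilon_i .$$
*If also $\eta_t\underline\sigma(M_t)\ge1/\tau$ for all $t$, then $C(\theta_t)-C^*\le c\varepsilon_t^2+ce^{-(t-t_0)/(4\mu\tau)}$.*

The required initial data length grows only as the squared logarithm of $\Gamma/\gamma$.

## 4 Tightness of the Logarithmic Factor

This section shows that the factor $\ell^2$ in (8) is attained. Consider the controllable plant and weights
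$$A=\begin{bmatrix}0&0&0\\0&0&2\\0&0&-1\end{bmatrix},\quad B=\begin{bmatrix}1&0&0\\0&0&-1\\0&0&1\end{bmatrix},\quad Q=I,\quad R=\operatorname{diag}(1,2,1).\tag{9}$$

**Theorem 4.** *For (9) there are absolute constants $\nu_0,c_0>0$ with the following property. Fix $\nu\in(0,\nu_0]$. For every sufficiently large $\kappa$, depending only on $\nu$, and every $\mathrm{SNR}>0$, there are times $t_0\le\log^2\kappa$ and $T$, and a trajectory $(x_t,u_t,w_t)$ of the plant, such that:*

1. *Assumptions 1 and 2 hold on $[t_0,T]$ with constants satisfying $\gamma/\delta\ge\mathrm{SNR}$.*
2. *On $[t_0,T]$, $\max\|M_t\|\le\kappa\min\underline\sigma(M_t)$ and $\min\|M_t\|\ge c_0\max\|M_t\|$.*
3. *For any step sizes with $\nu\le\eta_t\|M_t\|\le\nu_0$, the iteration (2) from $\theta_{t_0}=\theta^*$ is well defined and*
$$C(\theta_T)-C^*\ge c_0\min\Big\{1,\frac{\log^2\kappa}{\mathrm{SNR}^2}\Big\}.$$

For any bounded reference, solving (4) for $e_t$ realizes this trajectory in closed loop. By item 2, the theorem covers constant as well as normalized step sizes.

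On this plant, Theorems 2 and 4 show that the worst-case gap from an optimal start has exact order $(\log\kappa/\mathrm{SNR})^2$ for large $\kappa$, whenever the SNR exceeds a suitable multiple of $\log\kappa$. An SNR of order $\log\kappa$ is therefore necessary and sufficient to keep the gap below a fixed small tolerance at all times. Theorem 4 does not assert loss of stability.

The construction alternates two phases. In the first, the data length doubles and the noise moves the estimated optimum away from the policy, along a direction in which $M_t$ is relatively small. In the second, that direction turns through the angle $\pi$ and carries the policy to the opposite side of the estimated optimum. The estimate can then move back while increasing the distance again. Turning a vector with little loss by many nearby projections is a classical device, used for example by Kopecká & Paszkiewicz (2017). The work here lies in realizing it with the covariances of one trajectory.

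## 5 Conclusion

For online DeePO for LQT with steps of order $1/\|M_t\|$ and a slowly varying excitation level, an SNR logarithmic in the condition number suffices, and the asymptotic bias does not depend on the condition number. A fixed plant shows that the logarithmic noise amplification is attained.

As in Kang & You (2026), persistent excitation is assumed and performance is measured by the reference-decoupled cost. The linear rate still deteriorates with $\kappa$. It remains open whether random probing guarantees excitation uniformly in the reference amplitude.

## A Proof of Lemma 1

We use three facts from Fazel et al. (2018). With $\Sigma_K=I+A_K\Sigma_KA_K^\top$ and the optimal gain $K^*$, every stabilizing $K$ satisfies
$$\nabla J(K)=2(RK+B^\top P_KA_K)\Sigma_K,\qquad \underline\sigma(R)|K-K^*|^2\le J(K)-J(K^*)\le\frac{\|\Sigma_{K^*}\|}{\underline\sigma(R)}|\nabla J(K)|^2.\tag{10}$$
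The lower bound follows from their cost difference formula at $K^*$.

*Smoothness.* Let $\Omega$ be the open set of pairs $(\theta,\Theta)$ with $|\Theta-\Theta_*|<2r$ and $K$ stabilizing $\Theta$. For fixed stabilizing $K$, the map $L\mapsto(Z,KZ+L)$ is a linear bijection onto the space $\{(Z,U):Z=\Theta[U;Z]\}$ of equilibria. This space does not depend on $K$. Hence $F$ is a strictly convex quadratic in $L$ whose minimum $F^*_\Theta$ does not depend on $K$, and $C^*_\Theta=nJ^*_\Theta+F^*_\Theta$.

Taking $K=K_{t_0}$ shows that $F^*_\Theta$ is smooth in $\Theta$. The stabilizing Riccati solution is smooth by the implicit function theorem, because the linearized Riccati equation is an invertible Lyapunov equation. So $g$ is smooth on $\Omega$.

*Compactness.* On $\mathcal K$ we have $C_\Theta(\theta)\le C_\Theta(\theta_{t_0})+(\sqrt{g_0}+2)^2\le c$. By (1) and $P_K\succeq Q+K^\top RK$, the matrices $P_K,K,Z,L$ are bounded. Any limit of $(\theta,\Theta,P_K)$ satisfies the Lyapunov equation with $P\succeq Q\succ0$, so its gain is stabilizing. Thus $\mathcal K$ is compact.

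*Regularity.* Choose $\varrho$ so that the closed $2\varrho$-neighborhood of $\mathcal K$ lies in $\Omega$. On this neighborhood let $\bar g$ bound $g$, and let $\beta$ bound its first two derivatives. We use the argument of Glaeser (1963). Within distance $\varrho$ of $\mathcal K$, a step of length $a\le\varrho$ against the gradient gives
$$0\le g-a|\nabla g|+\beta a^2/2.$$
If $g>0$, the choice $a=\varrho\sqrt{g/\bar g}$ yields $|\nabla g|\le2b\sqrt g$ for a constant $b$. If $g=0$, then $\nabla g=0$.

*Gradient domination.* Replacing $(K,L)$ by $(K+E,L-EZ)$ leaves the equilibrium unchanged. So $\nabla_KF=\nabla_LF\,Z^\top$, and
$$n\nabla J=\nabla_Kg-\nabla_Lg\,Z^\top .$$
Hence $|\nabla J|\le c|\nabla_\theta g|$ on $\mathcal K$. By compactness, $F$ is uniformly strongly convex in $L$, so $F-F^*_\Theta\le c|\nabla_Lg|^2$. Combining these bounds with (10) proves the claim.

*Descent.* Take $\nu_1\le\min\{\mu,1/\beta,\varrho/\beta\}$ and put $G=\nabla_\theta g$. The step has length at most $\varrho$, so
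$$g(\theta^+,\Theta)\le g-\eta\langle G,MG\rangle+\tfrac\beta2\eta^2|MG|^2\le g-\tfrac\eta2\underline\sigma(M)|G|^2 .$$
Gradient domination completes the proof. ∎

For use in Corollary 1 we shrink $\nu_1$ once more. The gains with $(\theta,\Theta_*)\in\mathcal K$ form a compact stabilizing set. On it, $A_K^\top P_KA_K\preceq(1-2a_0)^2P_K$ for some $a_0\in(0,1/2)$. By uniform continuity, we may take $\nu_1$ so small that two such gains with $|K'-K|\le\beta\nu_1$ satisfy $P_{K'}\preceq(1+a_0)^2P_K$.

## B Proof of Lemma 2

Let $\Delta_t=\Theta_t-\Theta_*=[w_0,\dots,w_{t-1}][d_0,\dots,d_{t-1}]^\dagger$. The first factor has Frobenius norm at most $\sqrt{nt}\,\delta_t$, and the second has spectral norm at most $1/(\sqrt t\gamma_t)$. This proves the first bound.

For the second, put
$$l_i=d_i^\top S_i^{-1}d_i,\qquad \phi_i=S_{i+1}^{-1}d_i=\frac{S_i^{-1}d_i}{1+l_i},\qquad \tilde w_i=w_i-\Delta_id_i,$$
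and let $\mathcal R_i=\min_\Theta\sum_{j<i}\|x_{j+1}-\Theta d_j\|^2$. The least-squares objective at time $i+1$, evaluated at $\Theta_i+E$, is $\mathcal R_i+\operatorname{tr}(ES_iE^\top)+\|\tilde w_i-Ed_i\|^2$. Minimizing over $E$ and using the Sherman–Morrison formula gives
$$
\begin{gathered}
\Theta_{i+1}-\Theta_i=\tilde w_i\phi_i^\top,\qquad \mathcal R_{i+1}-\mathcal R_i=\frac{\|\tilde w_i\|^2}{1+l_i},\\
\operatorname{tr}S_i^{-1}-\operatorname{tr}S_{i+1}^{-1}=(1+l_i)\|\phi_i\|^2.
\end{gathered}\tag{11}
$$
These identities are classical. The first two appear in Brown et al. (1975), and telescoping the third is a standard step in least-squares convergence proofs such as that of Guo (1996). By the Cauchy–Schwarz inequality,
$$\sum_{i=s}^{t-1}\|\tilde w_i\|\|\phi_i\|\le\big(\mathcal R_t\operatorname{tr}S_s^{-1}\big)^{1/2}\le\Big(nt\delta_t^2\,\frac{n+m}{s\gamma_s^2}\Big)^{1/2}.$$
It remains to use $t\le2s$ and $\gamma_t\le2\gamma_s$. ∎

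## C Proofs in Section 3.2

### C.1 Proof of Theorem 1

Let $c_1=b\sqrt{8n(n+m)}$. Choose $\nu_2$ so that $2\sqrt n\,\nu_2\le\min\{r,\varrho\}$ and $2c_1\nu_2\le1$. Since $1/\mathrm{SNR}_t\le\mathcal E_t\le\nu_2$, Lemma 2 gives $|\Delta_t|\le\sqrt n\,\nu_2$ for all $t$. We prove by induction that
$$(\theta_t,\Theta_t)\in\mathcal K,\qquad h_t:=\sqrt{g(\theta_t,\Theta_t)}\le\pi_{t_0,t}\sqrt{g_0}+c_1\mathcal E_t.\tag{12}$$
For $t=t_0$, this follows from the Lipschitz property at $(\theta_{t_0},\Theta_*)$.

Suppose (12) holds before time $t$. Since $|\Theta_t-\Theta_{t-1}|\le2\sqrt n\,\nu_2\le\varrho$, the gain $K_{t-1}$ stabilizes $\Theta_t$, and
$$\sqrt{g(\theta_{t-1},\Theta_t)}\le h_{t-1}+b|\Theta_t-\Theta_{t-1}|\le\sqrt{g_0}+1 .$$
Thus $(\theta_{t-1},\Theta_t)\in\mathcal K$. The descent property gives $(\theta_t,\Theta_t)\in\mathcal K$ and
$$h_t\le\pi_{t-1,t}\big(h_{t-1}+b|\Theta_t-\Theta_{t-1}|\big).$$
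The same inequality holds at all earlier times. By Lemma 2,
$$h_{s'}\le\pi_{s,s'}h_s+\frac{c_1}{\mathrm{SNR}_{s'}}\qquad\text{for }t_0\le s<s'\le\min\{2s,t\}.\tag{13}$$
Consecutive elements $s<s'$ of $\mathcal D_t$ satisfy $s'\le2s$. Chaining (13) along $\mathcal D_t$, starting from the bound at $t_0$, proves (12).

Finally, the Lipschitz property at $(\theta_t,\Theta_t)$ shows that $K_t$ stabilizes $\Theta_*$ and $\sqrt{g(\theta_t,\Theta_*)}\le h_t+b\sqrt n/\mathrm{SNR}_t$. This gives (6) with $\nu_3=2c_1$. It also gives $(\theta_t,\Theta_*)\in\mathcal K$. ∎

### C.2 Proof of Theorem 2

We have $\pi_{i,t}\le e^{-(t-i)/(4\mu\tau)}$. Put $y=(t-t_0)/(8\mu\tau)$. Every $i\in\mathcal D_t\setminus\{t\}$ satisfies
$$t-i\ge\min\{t-t_0,\lfloor t/2\rfloor\}\ge(t-t_0)/2,$$
so $\pi_{i,t}\le e^{-y}$. Moreover, $t/t_0=1+8\mu y\tau/t_0\le(1+8\mu y)(1+\tau/t_0)$. Therefore
$$\mathrm{SNR}\cdot\mathcal E_t\le1+e^{-y}\Big(1+\log_2(1+8\mu y)+\frac{\ell}{\log2}\Big)\le c\,(1+\ell e^{-y}).$$
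With $\nu_4=c/\nu_2$, condition (7) implies $\mathcal E_t\le\nu_2$. Squaring (6) gives (8). ∎

### C.3 Proof of Corollary 1

By (3), $\eta_iM_i\succeq\tau^{-1}I$. Suppose that $\eta_i\|M_i\|\le\nu_1$ for $i\le t$. By Appendices C.1 and C.2, both $(\theta_i,\Theta_i)$ and $(\theta_i,\Theta_*)$ lie in $\mathcal K$ for $i\le t$. By compactness, $\sum_j\|\widehat A_i^{\,j}\|\le c$, so the feedforward term in (4) has norm at most $c\Gamma$.

For $i<t$ we have $|K_{i+1}-K_i|\le\beta\nu_1$. The final choice of $\nu_1$ in Appendix A then gives
$$\|P_{K_{i+1}}^{1/2}x_{i+1}\|\le(1-a_0)\|P_{K_i}^{1/2}x_i\|+c\Gamma .$$
Hence $\|d_i\|\le c_2\Gamma$ for all $i\le t$, with $c_2\ge1$ independent of $t$ and $\nu_6$. By (3), $\|M_{t+1}\|\le c_2^4\Gamma^4$. Since also $\|M_{t_0}\|\le\Gamma^4$, the choice $\nu_6=\nu_1/c_2^4$ closes the induction. ∎

## D Proof of Theorem 3

We establish (13) with $c\varepsilon_{s'}$ in place of $c_1/\mathrm{SNR}_{s'}$. For each $s\ge t_0$, define the smoothed gap
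$$\psi_s=\sqrt{g+\varepsilon_s^2}-\varepsilon_s,\qquad \sqrt g-\varepsilon_s\le\psi_s\le\sqrt g .$$
On the balls of Lemma 1, its gradient is bounded by $b$ and its Hessian by $c/\varepsilon_s$. It is a convex increasing function of $\sqrt g$ that vanishes at zero. So the gradient step at time $i+1$ contracts it by the factor $\pi_{i,i+1}$.

Let $\Xi_{s,i}=\nabla_\Theta\psi_s(\theta_i,\Theta_i)$ if $\Lambda_s\succeq\gamma^2I$ and the pair $(\theta_i,\Theta_i)$ is defined and lies in $\mathcal K$. Otherwise set $\Xi_{s,i}\phi_i=0$. For $i\ge s$, the vector $\Xi_{s,i}\phi_i$ is $\mathcal F_i$-measurable.

*Concentration.* On $\mathcal G$, outside an event of probability $p$, the following hold for all $t\ge s\ge t_0$:
$$\|w_t\|^2\le c\sigma_w^2\omega_t,\qquad |\Delta_tS_t^{1/2}|^2\le c\sigma_w^2\omega_t,\qquad \Big|\sum_{i=s}^{t-1}w_i^\top\Xi_{s,i}\phi_i\Big|\le c\varepsilon_s.\tag{14}$$
The first is a Gaussian tail bound with failure probability $p/(6t^2)$ at time $t$.

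For the second, we use Theorem 1 of Abbasi-Yadkori et al. (2011). For each coordinate $j$ it states that, with probability at least $1-p'$, for all $t$,
$$\Big\|(\gamma^2I+S_t)^{-1/2}\sum_{i<t}w_i^{(j)}d_i\Big\|^2\le2\sigma_w^2\log\frac{\det(I+S_t/\gamma^2)^{1/2}}{p'} .$$
Take $p'=p/(3n)$, and use $\gamma^2I\preceq S_t\preceq t\Gamma^2I$ on $\mathcal G$.

The third sum is a martingale with conditionally Gaussian increments. By (11), its total conditional variance is at most $V=\sigma_w^2b^2(n+m)/(s\gamma^2)$. Its absolute value ever exceeds $a$ with probability at most $2e^{-a^2/(2V)}$. We allot failure probability $p/(6s^2)$ to each $s$.

*One doubling.* Let $s<s'\le2s$. Suppose that for $s\le i<s'$ the pairs $(\theta_i,\Theta_i)$ and $(\theta_i,\Theta_{i+1})$ lie in $\mathcal K$ and are within distance $\varrho$. Taylor's formula and (11) give
$$\psi_s(\theta_{i+1},\Theta_{i+1})\le\pi_{i,i+1}\Big[\psi_s(\theta_i,\Theta_i)+w_i^\top\Xi_{s,i}\phi_i+b\|\Delta_id_i\|\|\phi_i\|+\frac c{\varepsilon_s}\|\tilde w_i\|^2\|\phi_i\|^2\Big].$$
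By (14), $\|\Delta_id_i\|^2\le c\sigma_w^2\omega_sl_i$ and $\|\tilde w_i\|^2\le c\sigma_w^2\omega_s(1+l_i)$. Summing over $s\le i<s'$, we also have
$$\sum\frac{l_i}{1+l_i}\le\log\frac{\det S_{s'}}{\det S_s}\le c\omega_s,\qquad \sum(1+l_i)\|\phi_i\|^2\le\frac{n+m}{s\gamma^2}.$$
Hence $\sum\|\tilde w_i\|^2\|\phi_i\|^2\le c\varepsilon_s^2$, and Cauchy–Schwarz gives $\sum\|\Delta_id_i\|\|\phi_i\|\le c\varepsilon_s$.

The weights $\pi_{i,s'}$ lie in $[0,1]$ and increase with $i$. Summation by parts and (14) therefore bound the weighted martingale sum by $c\varepsilon_s$. Unrolling the recursion and using $\varepsilon_s\le\sqrt2\varepsilon_{s'}$ gives
$$h_{s'}\le\pi_{s,s'}h_s+c\varepsilon_{s'}.$$

*Conclusion.* By (14), $|\Delta_t|\le c\varepsilon_t$. The sequence $\varepsilon_t$ decreases and satisfies $\varepsilon_{2t}\le0.96\,\varepsilon_t$. Each interval $[2^jt_0,2^{j+1}t_0)$ contains at most three points of $\mathcal D_t$, so $\sum_{i\in\mathcal D_t}\varepsilon_i\le c\varepsilon_{t_0}$. For small $\nu_7$, the induction of Appendix C.1 thus applies with $c\varepsilon_t$ in place of $1/\mathrm{SNR}_t$. The last assertion follows from the bound $\pi_{i,t}\le e^{-y}$ of Appendix C.2. ∎

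## E Proof of Theorem 4

In this appendix $c$ and the constants in $O(\cdot)$ are absolute, and $\mathbf e_j$ are coordinate vectors. Vectors in the plane of the first two inputs are padded with zeros when needed. The construction has three parameters: a large integer $N$, an amplitude $\lambda$, and a noise level $\varepsilon\le\varepsilon_0/N$. Here $\varepsilon_0\le1/18$ is a small absolute constant.

### E.1 A quadratic slice of the cost

Let $\Theta(a)=[B,\,A+a\mathbf e_1\mathbf e_2^\top]$, and let $K(k)=k\mathbf e_2^\top+\mathbf e_3\mathbf e_3^\top$ for $k\in\mathbb R^2$. The closed-loop matrix is the nilpotent matrix $(a+k^{(1)})\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_3^\top$. The matrices $P_K$ and $\Sigma_K$ are diagonal, with $(P_K)_{11}=1$ and $(\Sigma_K)_{22}=2$.

For $a=0$ and $k=0$, we get $P_K=\operatorname{diag}(1,1,3)$ and $\nabla J=0$. So $K(0)=K^*$ by (10). In general, (10) shows that the first two rows of $\nabla J$ are $8(k+\frac a2\mathbf e_1)\mathbf e_2^\top$.

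Every equilibrium of $\Theta(a)$ has $u^{(3)}=2x^{(3)}$ and hence $x^{(2)}=0$. So the space of equilibria does not depend on $a$, and $\theta(k)=[K(k),L^*]$ produces the optimal equilibrium for all $a$ and $k$. Thus $F$ is minimal at $\theta(k)$, its gradient vanishes there, and
$$\text{the first two rows of }\nabla C_{\Theta(a)}(\theta(k))\text{ are }24\big(k+\tfrac a2\mathbf e_1\big)\mathbf e_2^\top.\tag{15}$$

### E.2 The trajectory

Divide time into periods of 12 slots. Call $(u^{(1)},u^{(2)},x^{(1)})$ the *strong* coordinates of $d_t$, and call $\check d_t=(u^{(3)}_t,x^{(2)}_t,x^{(3)}_t)$ the *weak* coordinates. The weak coordinates follow this periodic solution of (9):

| slot | 0 | 1 | 2 | 3 | 4 | 5 | 6–9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $u^{(3)}$ | −1 | 0 | 1 | 2 | 1 | 0 | 0 | 1 | 0 |
| $x^{(2)}$ | 2 | −1 | 0 | −1 | 0 | 1 | 0 | 0 | −1 |
| $x^{(3)}$ | −1 | 0 | 0 | 1 | 1 | 0 | 0 | 0 | 1 |

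Over one period, $\sum x^{(2)}_i\check d_i=(-4,8,-4)=4\check d_0$. Hence
$$\sum_{i<t}x^{(2)}_i\check d_i=\frac t3\,\check d_t\qquad\text{whenever 12 divides }t.\tag{16}$$

The first two inputs vanish except for two kinds of pulses. A *loaded* period has $u^{(2)}=\lambda^2$ in slot 7 and $u^{(1)}=\lambda^2$ in slot 8. A *steering pulse* is a value of $(u^{(1)},u^{(2)})$ in slot 5, of norm at most $2\lambda$. Let $\zeta_t\in\mathbb R^2$ be the sum of the steering pulses before time $t$.

We take $x^{(1)}_0=0$ and $w_t=w^{(1)}_t\mathbf e_1$, where
$$w^{(1)}_t=a_{t+1}x^{(2)}_t+\frac t3(a_{t+1}-a_t).\tag{17}$$
The sequence $a_t$ changes only between slots 0 and 1.

The first $N^2$ periods are loaded and have $a_t=0$. They contain one steering pulse, $\lambda\mathbf e_1$. Set $t_0=12N^2$. Then run rounds $j=1,\dots,N$, each with two phases.

- *Drift.* If $q$ periods have elapsed, run $q$ loaded periods without steering. During them, move $a_t$ to $(-1)^{j-1}\varepsilon$ in $q$ equal steps.
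- *Rotation.* Run $N^2$ unloaded periods with $a_t$ constant. In the first of them, and in every $N$th one thereafter, apply the steering pulse that rotates $\zeta_t$ by $\pi/N$.

Let $T$ be the final time. Each round at most triples the elapsed time, so $T\le12N^23^N$. At every $t\ge t_0$, at least half of the completed periods are loaded. Since $t<24q$ during a drift phase, (17) gives $\|w_t\|\le18\varepsilon\le1$. So Assumption 1 holds with $\delta=18\varepsilon$.

Let $\mathbf n_t$ be the unit vector obtained by rotating $\zeta_t/\lambda$ through $\pi/2$. It equals $\pm\mathbf e_2$ during drift phases.

**Lemma 3.** *There are absolute constants $\gamma,c>0$ such that, if $\lambda\ge cT$, then for $t_0\le t\le T$,*
$$\underline\sigma(\Lambda_t)\ge\gamma^2,\qquad |\Theta_t-\Theta(a_t)|\le\frac{c\varepsilon}\lambda,\qquad \frac{\lambda^8}c\le\|M_t\|\le c\lambda^8,\qquad \Big\|\frac{M_t}{\|M_t\|}-\mathbf n_t\mathbf n_t^\top\Big\|\le\frac{cT}\lambda .$$

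**Proof.** The noise vanishes in slots 4 and 6–9. So $x^{(1)}=0$ in slots 5, 7 and 8, and $|x^{(1)}|\le1$ outside slots 6 and 9. In a loaded period, the samples in slots 7–9 are $\lambda^2$ times the three strong coordinate vectors. All other samples have norm $O(\lambda)$.

*Excitation.* Let $y$ have strong part $y_{\rm s}$ and weak part $y_{\rm w}$. Slots 7–9 of a loaded period contribute $\lambda^4\|y_{\rm s}\|^2$ to $y^\top S_ty$. The weak samples in slots 1, 2 and 4 span $\mathbb R^3$, so these slots contribute at least $\|y_{\rm w}\|^2/c-3\|y_{\rm s}\|^2$. At least $t/c$ loaded periods are complete. Hence, for an absolute $\gamma$,
$$y^\top\Lambda_ty\ge\gamma^2\big(\lambda^4\|y_{\rm s}\|^2+\|y_{\rm w}\|^2\big).\tag{18}$$

*Estimate.* We have $\Theta_t-\Theta(a_t)=\mathbf e_1\chi^\top\Lambda_t^{-1}$, where
$$\chi=\frac1t\sum_{i<t}\big(w^{(1)}_i-a_tx^{(2)}_i\big)d_i .$$
Induction using (16) and (17) gives $\sum_{i<t}w^{(1)}_i\check d_i=a_t\sum_{i<t}x^{(2)}_i\check d_i$. So the weak part of $\chi$ is zero. The coefficients $w^{(1)}_i-a_tx^{(2)}_i$ are $O(\varepsilon)$ and vanish in slots 6–9, so $\|\chi\|\le c\varepsilon\lambda$. By (18),
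$$\|\Lambda_t^{-1}\chi\|\le\gamma^{-1}(\chi^\top\Lambda_t^{-1}\chi)^{1/2}\le\frac{\|\chi\|}{\gamma^2\lambda^2}\le\frac{c\varepsilon}\lambda .$$

*Scaling matrix.* Let $tf_j$ be the number of pulses $\lambda^2$ applied to $u^{(j)}$ before time $t$. Then $1/c\le f_j\le1$ and
$$\overline U_t=\lambda^4[\operatorname{diag}(f_1,f_2,0),\,0]+O(\lambda^2).$$
In the first two columns of $t\overline X_t$, rows 1 and 3 vanish and row 2 equals $\zeta_t^\top$. Hence $\Pi_t\mathbf n_t=\mathbf n_t$. The other entries of row 2 are $O(t)$, and $\Pi_t$ annihilates this row, so $\|\Pi_t\zeta_t\|\le cT$. The leading $2\times2$ block of $\Pi_t$ is therefore $\mathbf n_t\mathbf n_t^\top+O(T/\lambda)$.

Finally, $\operatorname{diag}(f_1,f_2)\mathbf n_t=f_2\mathbf n_t$, because $\mathbf n_t=\pm\mathbf e_2$ during drift and $f_1=f_2$ during rotation. Thus $M_t=\lambda^8\big(f_2^2\mathbf n_t\mathbf n_t^\top+O(T/\lambda)\big)$. ∎

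### E.3 The idealized iteration

In (2), replace $M_t$ by $\overline M_t=\|M_t\|\mathbf n_t\mathbf n_t^\top$ and $\Theta_t$ by $\Theta(a_t)$. By (15), the resulting iterates are $\theta(k_t)$, where $k_{t_0}=0$ and
$$k_t=k_{t-1}-\alpha_t\mathbf n_t\mathbf n_t^\top\big(k_{t-1}+\tfrac{a_t}2\mathbf e_1\big),\qquad \alpha_t=24\eta_t\|M_t\|.$$
We take $\nu_0\le1/24$, so that $24\nu\le\alpha_t\le1$.

**Lemma 4.** *We have $\|k_t\|\le2N\varepsilon$ and $\sum_t\|k_t-k_{t-1}\|\le\pi N$. If $N$ is sufficiently large, depending only on $\nu$, then $\|k_T\|\ge N\varepsilon/200$.*

**Proof.** Put $y_t=k_t+\frac{a_t}2\mathbf e_1$. Since $\mathbf n_t\perp\mathbf e_1$ whenever $a_t\ne a_{t-1}$,
$$y_t=(I-\alpha_t\mathbf n_t\mathbf n_t^\top)y_{t-1}+\tfrac12(a_t-a_{t-1})\mathbf e_1 .$$
The linear part is nonexpansive, so $\|y_t\|\le N\varepsilon$. This gives the first claim. Next,
$$\|k_t-k_{t-1}\|=|\mathbf n_t^\top y_{t-1}|-|\mathbf n_t^\top y_t|\le|\mathbf n_{t-1}^\top y_{t-1}|-|\mathbf n_t^\top y_t|+N\varepsilon\|\mathbf n_t-\mathbf n_{t-1}\| .$$
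The vector $\mathbf n_t$ turns through a total angle $N\pi$, and $N\varepsilon\le1$. Summation gives the second claim.

Each of the $N^2$ steered directions is held for at least $N$ steps within its rotation phase. The product of the matrices $I-\alpha_t\mathbf n_t\mathbf n_t^\top$ over such a stretch is within $(1-24\nu)^N$ of the orthogonal projector onto $\zeta_t$. Replacing all these products by the projectors changes $y_T$ by at most $N^3(1-24\nu)^N\varepsilon$.

After this replacement, $y_t$ is a multiple of $\mathbf e_1$ at every phase boundary, and each rotation phase multiplies it by $-\cos^N(\pi/N)$. Drift phase $j$ adds $(-1)^{j-1}\varepsilon\mathbf e_1$, halved for $j=1$. All contributions to $y_T$ therefore have the same sign, and their total length is at least $(N-\frac12)\varepsilon\cos^{N^2}(\pi/N)$. Since $\cos^{N^2}(\pi/N)\to e^{-\pi^2/2}>1/140$, the last claim follows. ∎

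### E.4 Comparison with the true iteration

The Hessian of $C$ at $\theta^*$ is positive definite. Indeed, by (10) the Hessian of $J$ is positive definite in $K$. The Hessian of $F$ is positive semidefinite at its minimizer and positive definite in $L$.

Fix a ball about $(\theta^*,\Theta_*)$ on which $C_\Theta(\theta)$ has bounded derivatives up to third order and $I/c\preceq\nabla^2_\theta C_\Theta\preceq cI$. Take $\nu_0\le1/c$, and let $5\varepsilon_0$ be smaller than the radius of this ball.

Let $\tilde\theta_t=\theta_t-\theta(k_t)$. We prove by induction that $|\tilde\theta_t|\le\varepsilon/\sqrt\lambda$, starting from $\tilde\theta_{t_0}=0$. Suppose this holds before time $t$. By Lemmas 3 and 4, all points at which gradients are evaluated up to step $t$ lie in the ball, and these gradients have norm at most $cN\varepsilon$.

Let $\mathcal H_i$ be the Hessian of $C_{\Theta(a_i)}$ at $\theta(k_{i-1})$. Subtracting the two recursions and using Lemma 3 gives, for $i\le t$,
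$$\tilde\theta_i=(I-\eta_i\overline M_i\mathcal H_i)\tilde\theta_{i-1}+E_i,\qquad |E_i|\le c\Big(|\tilde\theta_{i-1}|^2+\frac\varepsilon\lambda+\frac{TN\varepsilon}\lambda\Big)\le\frac{cTN\varepsilon}\lambda .$$
Here $\overline M_i$ acts by left multiplication, which is a self-adjoint positive semidefinite operator. Since $0\preceq\eta_i\mathcal H_i^{1/2}\overline M_i\mathcal H_i^{1/2}\preceq I$, the operator $I-\eta_i\overline M_i\mathcal H_i$ is nonexpansive in the norm $|\mathcal H_i^{1/2}\,\cdot\,|$.

Passing from this norm to the next one costs a factor of at most $\exp\big(c\|k_i-k_{i-1}\|+c|a_{i+1}-a_i|\big)$. By Lemma 4 and $\sum_i|a_{i+1}-a_i|\le2N\varepsilon$, the product of all these factors is at most $e^{cN}$. Using $T\le12N^23^N$, we obtain
$$|\tilde\theta_t|\le ce^{cN}\frac{T^2N\varepsilon}\lambda\le\frac{e^{c_3N}\varepsilon}\lambda$$
with an absolute constant $c_3$. Choose $\lambda=e^{2c_3N}$, with $c_3$ also large enough for Lemma 3. This closes the induction.

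For large $N$, Lemma 4 now gives $|\theta_T-\theta^*|\ge N\varepsilon/400$. Strong convexity on the ball yields
$$C(\theta_T)-C^*\ge(N\varepsilon)^2/c.\tag{19}$$

By (3) and Lemma 3, $\max\|M_t\|/\min\underline\sigma(M_t)\le c\lambda^8\le e^{c_4N}$ for an absolute $c_4\ge4$, and $\max\|M_t\|\le c\min\|M_t\|$. Given $\kappa$ and $\mathrm{SNR}$, set
$$N=\Big\lfloor\frac{\log\kappa}{c_4}\Big\rfloor,\qquad \varepsilon=\min\Big\{\frac{\gamma}{18\,\mathrm{SNR}},\frac{\varepsilon_0}N\Big\}.$$
Then $t_0=12N^2\le\log^2\kappa$, items 1 and 2 hold, and (19) gives item 3. ∎
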